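\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\T}{\mathbb T}
\newcommand{\ft}{\mathfrak t}
\newcommand{\cC}{\mathcal C}
\newcommand{\cI}{\mathcal I}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\pr}{\mathrm{pr}}

\title{Sequential subspace models for contingency tables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hara, Sei and Takemura localized inference in a log-affine model to marginal tables under the assumption that all dividers are saturated, and asked whether this assumption is necessary. We replace their models by the strictly larger class of sequential subspace models, for which the maximum likelihood estimate, exact tests and conjugate posteriors are all localized. Our main theorem is a converse. If a log-affine likelihood splits into variation independent factors that are rational in the cell probabilities, or independent under a conjugate prior, then the splitting comes from the chain rule along a basis of sufficient statistics. We also give a necessary and sufficient condition for their product formula of local estimates, and determine all decomposable models over which the estimate factorizes.
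\end{abstract}

\section{Introduction}

A multiway contingency table is much easier to analyze when its model can be fitted and tested on small marginal tables. For a hierarchical model this possibility is read off a hypergraph (\cite{AE,Lau}). When the interaction terms are themselves modeled, it depends on the linear subspace defining the model. Hara, Sei and Takemura \cite{HST} introduced the hierarchical subspace model (HSM), in which the subspace splits along the components and every divider is saturated. Their Theorem~1 localizes the maximum likelihood estimate (MLE) of an HSM. Their Theorem~2 gives the smallest decomposable model of which a given model is an HSM. In their last section they ask whether inference can be localized without saturation.

Am\'endola, Kosta and Kubjas \cite[Theorem 5.5]{AKK} proved a product formula for the MLE of the toric fiber products of Sullivant \cite{Sul}. They assume a linearly independent grading, which is the algebraic form of saturation, and Duarte et al.\ \cite{Dua} show that their formula for the ML degree can fail without it. In the theory of exponential families, Barndorff-Nielsen \cite{BN} studied cuts, which split the likelihood into a marginal and a conditional factor; see also \cite{BK}. Iterated cuts lead to parameters that are independent under conjugate priors (Consonni and Veronese \cite{CV}), as happens for decomposable graphical models (Dawid and Lauritzen \cite{DL}). These results start from a decomposition into marginal and conditional distributions. They do not determine which other decompositions exist.

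Here we define sequential subspace models. They require neither saturated dividers nor an acyclic family of components, and their factors need not come from a cut. We prove the following.
\begin{itemize}
\item They are exactly the log-affine models whose likelihood has a rational factorization into local terms. They are also exactly those for which, under a conjugate prior, $\log p$ is a sum of independent local terms (Theorem~\ref{thm:main}).
\item The decomposable models over which the MLE factorizes are exactly the chordal supergraphs of one graph attached to the subspace (Theorem~\ref{thm:graph}). This graph can be a path when the ambient decomposable model of \cite{HST} is saturated.
\item The MLE is glued from its own margins, each of them a local MLE, exactly when the subspace splits along the components and contains certain conditional cumulants on the dividers (Theorem~\ref{thm:margins}). This is the precise replacement for saturation in Theorem~1 of \cite{HST}.
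\item In a sequential subspace model the exact distribution of the sufficient statistic factorizes for every sample size (Theorem~\ref{thm:exact}).
\end{itemize}
The sufficient statistics may have arbitrary real scores throughout.

Section~2 fixes notation and gives a motivating example. Section~3 contains the classification. Section~4 treats the MLE over decomposable models, and Section~5 treats conditional tests. Further examples are in Section~6, and Section~7 states what remains open.

\section{Definitions and notation}

\subsection{Log-affine models}

Let $\cI=[I_1]\times\dots\times[I_m]$ and $V=\R^{\cI}$, with the standard inner product. Products, exponentials and logarithms of tables are taken cellwise, and $Z(z)=\sum_i z(i)$. For $D\subset[m]$ let $F_D$ be the space of functions of $i_D$, and let $\pr_D$ be the orthogonal projection onto it. The $D$-margin of a table $x$ is $x_D$. The uniform distribution is $p_0$.

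Fix a subspace $L\subset V$ of dimension $d+1$ containing the constant $1$. Put
\[
L_D=L\cap F_D,\qquad \Sigma=\{\theta\in L\mid Z(e^\theta)=1\},\qquad \cM(L)=e^{\Sigma}.
\]
For a positive table $x$ with total $n$, the log likelihood $\langle x,\cdot\rangle$ has compact superlevel sets on $\Sigma$ and a unique maximizer $\log\hat p$. The MLE $\hat p$ is analytic in $x$ and is characterized in $\cM(L)$ by $x-n\hat p\perp L$ (\cite[Chapter 4]{Lau}). We state results on the MLE for positive real tables. A table with zeros whose MLE exists can be replaced by $n\hat p$.

We write $\hat p_D$ for the MLE of the model $L_D$ computed from $x_D$. It must be distinguished from the margin $\hat p(i_D)$ of $\hat p$.

The projection $\Sigma\to L/\R1$ is an analytic diffeomorphism, so $\Sigma$ carries a Lebesgue measure. For a positive table $a$, the \emph{conjugate prior} of Diaconis and Ylvisaker \cite{DY} has density proportional to $\exp\langle a,\theta\rangle$ on $\Sigma$.

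\subsection{Acyclic families and hierarchical subspace models}

Let $\cC$ be a finite family of subsets covering $[m]$, with repetitions allowed. It is \emph{acyclic} if it can be ordered as $C_1,\dots,C_K$ so that each $S_k=C_k\cap(C_1\cup\dots\cup C_{k-1})$, $k\ge2$, lies in an earlier member. The $S_k$ form the multiset $\cS$ of dividers. An acyclic family has a junction tree whose edges carry the dividers. If every pair of elements of a set lies in some member of an acyclic family, then the whole set lies in one member (\cite[Chapter 2]{Lau}). The maximal compact components of a hierarchical model form an acyclic family.

For acyclic $\cC$, the model $\cM(L)$ is an HSM if $L=\sum_C L_C$ and $F_S\subset L$ for all $S\in\cS$.

\begin{proposition}[{\cite[Theorem 1]{HST}}]
For an HSM we have $\hat p(i_S)=x(i_S)/n$ for $S\in\cS$, and
\begin{equation}\label{eq:HST}
\hat p(i)=\frac{\prod_{C\in\cC}\hat p(i_C)}{\prod_{S\in\cS}\hat p(i_S)},
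\qquad \hat p(i_C)=\hat p_C(i_C)\quad(C\in\cC).
\end{equation}
\end{proposition}

For computing the MLE from marginal tables, the following consequence is enough:
\begin{equation}\label{eq:local}
\hat p(i)=\frac{\prod_{C\in\cC}\hat p_C(i_C)}{\prod_{S\in\cS}\hat p_S(i_S)}.
\end{equation}

\begin{example}\label{ex:chain}
Consider a five-way table with two alternating uniform associations,
\[
\log p(i)=\sum_{k=1}^5\alpha_k(i_k)+\delta\,(i_1i_2+i_3i_4)+\delta'(i_2i_3+i_4i_5).
\]
Put $C_1=\{1,2,3,4\}$ and $C_2=\{2,3,4,5\}$. These are the only two proper subsets with $L=L_{C_1}+L_{C_2}$, and their intersection carries only main effects. So the ambient decomposable model of \cite{HST} is saturated.

However, $p$ is a Markov chain, and
\[
p(i)=\bigl[p(i_1)\,p(i_2\mid i_1)\,p(i_4\mid i_3)\bigr]\,
\bigl[p(i_3\mid i_2)\,p(i_5\mid i_4)\bigr].
\]
The logarithms of the two brackets lie in $L_{C_1}$ and $L_{C_2}$. Corollary~\ref{cor:mle} below gives
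\[
\hat p(i)=\frac{\hat p_{C_1}(i_{C_1})\,\hat p_{C_2}(i_{C_2})}{x(i_2)\,x(i_3)\,x(i_4)/n^3}.
\]
Yet (\ref{eq:HST}) fails, because for $\delta\delta'\ne0$ neither $\log p(i_{C_1})$ nor $\log p(i_{C_2})$ lies in $L$.
\end{example}

\section{Sequential subspace models and their factorizations}

\subsection{Sequential subspace model}

In this section $\cC$ need not be acyclic. Let $Y_1,\dots,Y_r$ be functions on $\cI$ such that every element of $L$ is a function of them, and let $c:[r]\to\cC$ be a map. Define
\[
q_j^p(i)=\Pr{}_p\bigl(Y_j=Y_j(i)\mid Y_l=Y_l(i),\ l<j\bigr),\qquad
\ell_C(p)=\sum_{j:\,c(j)=C}\log\frac{q_j^p}{q_j^{p_0}}.
\]
For $p\in\cM(L)$ the chain rule gives $\log p=\log p_0+\sum_C\ell_C(p)$.

\begin{definition}
$\cM(L)$ is a \emph{sequential subspace model} (SSM) of $\cC$ if the $Y_j$ and $c$ can be chosen so that $\ell_C(p)\in L_C$ for all $p\in\cM(L)$ and $C\in\cC$.
\end{definition}

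An HSM is an SSM with $Y_k=i_{C_k}$. In Example~\ref{ex:chain} we take $Y_k=i_k$, and $c$ returns to each component more than once.

\subsection{Factorizations of the likelihood}

\begin{definition}
A \emph{factorization} of $\cM(L)$ over $\cC$ is a family of sets $\Sigma_C\subset F_C$ whose Minkowski sum is $\Sigma$.
\end{definition}

Thus the likelihood is a product of variation independent factors, each involving one marginal table. This is likelihood independence in the sense of \cite{BN}. No regularity of the sets is assumed.

Write $\log p_0=\sum_C\eta_C$ with $\eta_C\in\Sigma_C$, and put $\kappa=(\log p_0)/|\cC|$. Translating each $\Sigma_C$ by $\kappa-\eta_C$ preserves the sum and places $\Sigma_C$ in $L_C$. We always make this normalization.

\begin{lemma}\label{lem:smooth}
In a factorization, each $\Sigma_C$ is a connected analytic submanifold, and addition $\prod_C\Sigma_C\to\Sigma$ is an analytic diffeomorphism.
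\end{lemma}

\begin{proof}
Let $\Sigma_1$ be one of the sets and $\Sigma_2$ the sum of the others. Let $\theta=\eta_1+\eta_2$ with $\eta_k\in\Sigma_k$, and put $p=e^\theta$. Since $\theta$ is the unique maximizer of $\langle p,\cdot\rangle$ on $\Sigma$, the point $\eta_1$ is its unique maximizer on $\Sigma_1$. Hence addition is bijective.

The functions $h_k(x)=\max_{\Sigma_k}\langle x,\cdot\rangle$ are convex on the positive orthant, and their sum is differentiable. So both are continuously differentiable, and $\eta_1=\nabla h_1(e^\theta)$ is continuous in $\theta$.

Let $A_k$ be the span of the differences of elements of $e^{\Sigma_k}$. Since $\langle e^{\eta_1},e^{\eta_2}\rangle=1$ identically, $A_1\perp A_2$. Therefore
\begin{equation}\label{eq:trans}
e^{-\eta_1}A_1\cap e^{-\eta_2}A_2=0,
\end{equation}
because a table $w$ in the intersection satisfies $\sum_i p(i)w(i)^2=0$. Now $\eta_1$ solves the analytic equations saying that $e^{\eta_1}$ and $e^{\theta-\eta_1}$ lie in the affine hulls of $e^{\Sigma_1}$ and $e^{\Sigma_2}$. By (\ref{eq:trans}) their linearization in $\eta_1$ is injective. The implicit function theorem shows that the continuous solution $\eta_1(\theta)$ is analytic.

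Finally, for fixed $\eta_2^0\in\Sigma_2$, the map $\theta\mapsto\eta_1(\theta)+\eta_2^0$ is an analytic retraction of $\Sigma$. Its image $\Sigma_1+\eta_2^0$ is therefore a connected analytic submanifold.
\end{proof}

Write $\theta=\sum_C\phi_C(\theta)$ with $\phi_C(\theta)\in\Sigma_C$, and call the $\phi_C$ the \emph{factors}. The factorization is \emph{rational} if every entry of every $\exp\phi_C(\log p)$ is a rational function of $p\in\cM(L)$. Complex coefficients are allowed, and a denominator is only required not to vanish identically on the model.

\begin{theorem}\label{thm:main}
For any $L$ and $\cC$ the following are equivalent.
\begin{enumerate}
\item $\cM(L)$ is an SSM of $\cC$.
\item $\cM(L)$ has a rational factorization over $\cC$.
\item Under some conjugate prior, or equivalently under every one, $\log p$ is distributed as a sum of independent random tables $\xi_C\in F_C$, $C\in\cC$.
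\end{enumerate}
Moreover, a factorization is rational if and only if its factors are independent under a conjugate prior. In that case there are a basis $1,f_1,\dots,f_d$ of $L$ and a map $c:[d]\to\cC$ such that, with $Y_j=f_j$,
\begin{equation}\label{eq:chain}
\phi_C(\log p)=\ell_C(p)+\kappa\qquad(C\in\cC).
\end{equation}
\end{theorem}

\begin{corollary}\label{cor:mle}
For an SSM of $\cC$ we have $\log\hat p=\sum_C\psi_C(x_C)$, where $\psi_C(x_C)$ maximizes $\langle x,\cdot\rangle$ on $\Sigma_C\subset L_C$. If $\cC$ is acyclic, then (\ref{eq:local}) holds.
\end{corollary}

The first assertion follows from condition~2. The second then follows from Theorem~\ref{thm:graph}, whose proof does not use this section.

The $\ell_C$ depend only on $c$ and on the partitions of $\cI$ induced by the $Y_j$. So a model has only finitely many rational factorizations over $\cC$. For $L=V$, with every $C$ equal to $[m]$, we obtain all decompositions of the logarithm of a Dirichlet vector into independent summands. Up to translations, each one groups conditional probabilities along a chain of partitions.

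\subsection{Proof of the classification}

The idea is to study the complex zeros and poles of the factors. We show that they can be ordered without cycles, and this order produces the basis. We need four lemmas.

Extend $\phi_C$ to $L$ by making it invariant under addition of constants. By Lemma~\ref{lem:smooth}, its derivative $\Pi_C(\theta)$ is the projection onto the corresponding summand of $L=\R1\oplus\bigoplus_C T_{\phi_C(\theta)}\Sigma_C$.

Let $\T\subset(\CC^*)^{\cI}$ be the Zariski closure of the group $e^L$. It is a torus containing the scalars. Its Lie algebra $\ft\supset L$ is spanned over $\CC$ by integer tables. Its coordinate ring is a ring of Laurent polynomials, so it has unique factorization.

Suppose that the factorization is rational. Substituting $p=z/Z(z)$ gives rational maps $\pi_C:\T\dashrightarrow\T$ with $\pi_C(e^\theta)=e^{\phi_C(\theta)}$. Factor their entries as
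\begin{equation}\label{eq:primes}
\pi_C(z)(i)=M_{C,i}(z)\prod_{P\in\cP}P(z)^{v_{P,C}(i)}.
\end{equation}
Here $M_{C,i}$ is a constant times a monomial, and $\cP$ is the finite set of nonassociate irreducible polynomials that occur. Put $E_P=\{P=0\}$ and $E=\bigcup_P E_P$. Taking orders along $P$ in the monomial equations of $\T$ shows that $\lambda^{v_{P,C}}\in\T$ for all $\lambda\in\CC^*$.

\begin{lemma}\label{lem:orbit}
Let $v=v_{P,C}\ne0$. For $z^*$ in a Zariski dense open subset of $E_P$, the orbit $\{\lambda^vz^*\mid\lambda\in\CC^*\}$ lies in $E_P$ and meets no $E_Q$ with $Q\in\cP\setminus\{P\}$.
\end{lemma}

\begin{proof}
Put $z\star z'=\pi_C(z)\,z'/\pi_C(z')$. On $e^L\times e^L$ this replaces the $C$-factor of $z'$ by that of $z$. By Zariski density we obtain identities of rational maps
\begin{equation}\label{eq:star}
\begin{gathered}
Z(z\star z')=Z(z'),\qquad \pi_C(z\star z')=\pi_C(z),\\
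\pi_{C'}(z\star z')=\pi_{C'}(z')\quad(C'\ne C).
\end{gathered}
\end{equation}
For each value $j$ of $v$ let $Z_j(z)=\sum_{v(i)=j}z(i)$. This Laurent polynomial is nonzero, since it is positive at $z=1$. Choose $z^*\in E_P$ with $dP\ne0$, lying on no irreducible component of $E$ or of any $\{Z_j=0\}$ other than $E_P$.

Take local coordinates $z=z(\epsilon,y)$ centered at $z^*$ with $\epsilon=P$. Then $\pi_C(z(\epsilon,y))=\epsilon^vg(\epsilon,y)$ with $g$ holomorphic and $\T$-valued. Hence
\[
z(\sigma,y)\star z(\tau,y)=(\sigma/\tau)^v\,w(\sigma,\tau,y),\qquad
w=z(\tau,y)\,\frac{g(\sigma,y)}{g(\tau,y)}.
\]
The map $w$ is holomorphic near $0$, and $w(\epsilon,\epsilon,y)=z(\epsilon,y)$. The first identity in (\ref{eq:star}) reads
\[
\sum_j(\sigma/\tau)^jZ_j\bigl(w(\sigma,\tau,y)\bigr)=Z\bigl(z(\tau,y)\bigr).
\]
Suppose $J=\max v>0$. Multiplying by $\tau^J$ and setting $\tau=0$ gives $Z_J(w(\sigma,0,y))=0$. By the choice of $z^*$, this forces $P(w(\sigma,0,y))=0$. So $P\circ w=\tau U$ with $U$ holomorphic. If $\max v\le0$, then $\min v<0$, and the same argument at $\sigma=0$ gives $P\circ w=\sigma U$. In either case, setting $\sigma=\tau$ shows that $U(0,0,y)=1$.

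Fix $\lambda\in\CC^*$. The map $(\epsilon,y)\mapsto w(\lambda\epsilon,\epsilon,y)$ is the identity on $\epsilon=0$, and its $P$-coordinate is $\epsilon U$ or $\lambda\epsilon U$. It is therefore locally invertible. So
\[
\Phi(\epsilon,y)=\lambda^v\,w(\lambda\epsilon,\epsilon,y)
\]
is a biholomorphism onto a neighborhood of $\lambda^vz^*$. By (\ref{eq:star}), $\pi_C\circ\Phi=\pi_C(z(\lambda\epsilon,y))$, and $\pi_{C'}\circ\Phi=\pi_{C'}(z(\epsilon,y))$ for $C'\ne C$. The zeros and poles of these maps together form exactly the set $\epsilon=0$. Thus $E$ coincides with $\lambda^vE_P$ near $\lambda^vz^*$.

Consequently $\lambda^vE_P$ is a component of $E$, and it is the only component through $\lambda^vz^*$. Since $E$ has finitely many components and $\CC^*$ is connected, $\lambda^vE_P=E_P$ for all $\lambda$.
\end{proof}

\begin{lemma}\label{lem:triangular}
For a rational factorization there are a basis $f_0=1,f_1,\dots,f_d$ of $L$, a map $c:[d]\to\cC$ and global analytic coordinates $s\in\R^d$ on $\Sigma$ with the following properties. For $\theta=\sum_{j=0}^d\theta_jf_j\in\Sigma$,
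\begin{equation}\label{eq:triangular}
s_j=\theta_j+g_j(\theta_{j+1},\dots,\theta_d)\qquad(1\le j\le d),
\end{equation}
and $\phi_C$ depends only on $s_C=(s_j)_{c(j)=C}$.
\end{lemma}

\begin{proof}
A real table $w\in\ft$ gives each monomial $\chi$ the weight $\log\chi(e^w)$. Let $W(P)$ be the space of those $w$ for which all monomials of $P$ have the same weight. By Lemma~\ref{lem:orbit}, $v_{P,C}\in W(P)$. We claim that for $Q\in\cP$,
\begin{equation}\label{eq:order}
v_{P,C}\notin W(Q)\quad\Longrightarrow\quad W(Q)\subsetneq W(P).
\end{equation}
Put $v=v_{P,C}$ and expand $Q(\lambda^vz)=\sum_j\lambda^jQ_j(z)$. At least two $Q_j$ are nonzero. For generic $z\in E_P$ this Laurent polynomial in $\lambda$ has no zero in $\CC^*$, by Lemma~\ref{lem:orbit}, so it has only one term. Hence $P$ divides some nonzero $Q_j$. This $Q_j$ is homogeneous for every weight in $W(Q)+\R v$, and so are its factors. This proves (\ref{eq:order}).

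Order $\cP$ as $P_1,\dots,P_N$ by nondecreasing $\dim W(P)$. Put $W_0=0$ and $W_k=\bigcap_{l\ge k}W(P_l)$ for $1\le k\le N$, and let $W_{N+1}$ consist of all real tables in $\ft$. These spaces increase with $k$, and (\ref{eq:order}) gives $v_{P_k,C}\in W_k$. Differentiating (\ref{eq:primes}) in a direction $w\in L$ gives
\[
\Pi_C(\theta)w=\text{const}+\sum_l v_{P_l,C}\,
\frac{\partial_wP_l(e^\theta)}{P_l(e^\theta)}
\]
for a dense set of $\theta\in L$. If $w\in W_{k+1}$, the terms with $l>k$ are constant. Therefore, for all $\theta,\theta'\in L$,
\begin{equation}\label{eq:flag}
\bigl(\Pi_C(\theta)-\Pi_C(\theta')\bigr)(L\cap W_{k+1})\subset L\cap W_k.
\end{equation}

Put $U_0=\R1$. Let $U_{k+1}$ consist of the $w\in L$ for which every $\Pi_C(\theta)w$ is constant in $\theta$ modulo $U_k$. We show by induction that $U_k$ is invariant under all $\Pi_C(\theta)$. If this holds for $U_k$, then $U_k\subset U_{k+1}$. For $w\in U_{k+1}$ and $w'=\Pi_C(\theta')w$ we have, modulo $U_k$,
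\[
\Pi_{C'}(\theta)w'\equiv\Pi_{C'}(\theta)\Pi_C(\theta)w\equiv\delta_{CC'}w'.
\]
So $w'\in U_{k+1}$, which completes the induction.

By (\ref{eq:flag}), $L\cap W_k\subset U_k$, so $U_{N+1}=L$. On each $U_{k+1}/U_k$ the $\Pi_C$ induce constant complementary projections. Choose bases of their images and lift them in order of increasing $k$. This gives $f_j$ and $c$ with
\[
\Pi_C(\theta)f_j\equiv\delta_{C,c(j)}f_j \pmod{f_0,\dots,f_{j-1}}.
\]
Let $s_j$ be the $f_j$-coordinate of $\phi_{c(j)}$. Then (\ref{eq:triangular}) holds, so $s$ is a global coordinate system.

Finally, suppose that $\theta,\theta'\in\Sigma$ have the same $s_C$. Replacing the $C$-factor of $\theta$ by that of $\theta'$ gives a point of $\Sigma$ with the same $s$ as $\theta$. Hence $\phi_C(\theta)=\phi_C(\theta')$.
\end{proof}

\begin{lemma}\label{lem:chain}
In the situation of Lemma~\ref{lem:triangular}, the factors are independent under every conjugate prior, and (\ref{eq:chain}) holds.
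\end{lemma}

\begin{proof}
The change of variables (\ref{eq:triangular}) has Jacobian one. So the prior density of $s$ is proportional to $\prod_C\exp\langle a,\phi_C(s_C)\rangle$, which gives independence.

We show by induction on $j$ that $q_j^p$ depends only on $s_{c(j)}$. Fix possible values $t_0=1,t_1,\dots,t_{j-1}$ of $f_0,\dots,f_{j-1}$. By (\ref{eq:triangular}),
\[
\Pr{}_p(f_l=t_l\text{ for }l<j,\ f_j=t)
=\exp\Bigl(\sum_{l<j}\theta_lt_l\Bigr)\,e^{ts_j}R_t(s_{j+1},\dots,s_d)
\]
for some functions $R_t$. Each $\theta_l$ is a sum of functions of the separate $s_C$. By induction the same is true of $\log\Pr_p(f_l=t_l\text{ for }l<j)$. Hence
\[
\sum_te^{ts_j}R_t=A\,B,
\]
where $A>0$ depends only on $s_{c(j)}$ and $B>0$ only on the other coordinates. The functions $R_t/B$ do not involve $s_j$. By linear independence of the $e^{ts_j}$, each of them depends only on $s_{c(j)}$. So does the conditional probability $e^{ts_j}R_t/(AB)$.

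Thus $\sum_C\ell_C$ and $\sum_C(\phi_C-\kappa)$ are two decompositions of $\log(p/p_0)$ into functions of the separate $s_C$. All their terms vanish at $p_0$, so they agree term by term.
\end{proof}

\begin{lemma}\label{lem:rational}
If the factors of a factorization are independent under a conjugate prior, then the factorization is rational.
\end{lemma}

\begin{proof}
Take $\Sigma_1,\Sigma_2$ as in the proof of Lemma~\ref{lem:smooth}. Let $X_k$ be the Zariski closure of $e^{\Sigma_k}$. By analyticity, $X_k$ is irreducible and the image of every nonempty open subset of $\Sigma_k$ is dense in it. The closure of $\cM(L)$ is $X=\{z\in\T\mid Z(z)=1\}$. It is smooth and irreducible, being isomorphic to an open subset of $\T/\CC^*$. Multiplication $X_1\times X_2\to X$ is dominant, and it suffices to prove that it is birational.

Translate all tangent spaces to $\ft$. Let $\mu(z)$ be the linear form $w\mapsto\sum_iz(i)w(i)$ on $\ft$, so that $T_zX=\ker\mu(z)$. For $\alpha\in X_1$ and $\beta\in X_2$, the Zariski tangent spaces $T_\alpha=T_\alpha X_1$ and $T_\beta=T_\beta X_2$ lie in $\ker\mu(\alpha\beta)$. Call a pair of smooth points \emph{transversal} if
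\[
\ft=\CC1\oplus T_\alpha\oplus T_\beta.
\]
On $e^{\Sigma_1}\times e^{\Sigma_2}$ we have $T_\alpha\cap T_\beta=0$ by (\ref{eq:trans}). Together with dominance, this shows that $\dim X_1+\dim X_2=\dim X$ and that all these pairs are smooth and transversal.

\emph{Step 1: if $(\alpha,\beta)$ and $(\alpha',\beta')$ are transversal, so are $(\alpha',\beta)$ and $(\alpha,\beta')$.}
Let $\Delta(\alpha,\beta)$ be the determinant formed by $1$ and bases of $T_\alpha$ and $T_\beta$. We prove
\begin{equation}\label{eq:rankone}
\Delta(\alpha,\beta)\,\Delta(\alpha',\beta')=\Delta(\alpha',\beta)\,\Delta(\alpha,\beta').
\end{equation}
This condition does not depend on the bases and is Zariski closed among smooth points. So it is enough to verify it over small open subsets of $\Sigma_1$ and $\Sigma_2$. In local coordinates there, the prior has the continuous positive density $\text{const}\cdot e^{\langle a,\eta_1+\eta_2\rangle}|J|$, where $J$ is the Jacobian of $\Sigma_1\times\Sigma_2\to L/\R1$. By independence, $J$ is a function of $\eta_1$ times a function of $\eta_2$. If $\ft$ equals $L_\CC=L\otimes\CC$, we can take $\Delta=J$.

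In general, let $\widetilde\Pi$ be the projection onto $T_\alpha$ along $\CC1\oplus T_\beta$. It preserves $L_\CC$ on $e^{\Sigma_1}\times e^{\Sigma_2}$, and hence at all transversal pairs. It is the derivative of $\log\alpha$, regarded as a local holomorphic function on $\ft$ through a local inverse of $\CC^*\times X_1\times X_2\to\T$. Thus $\log\alpha$ modulo $L_\CC$ is locally invariant under translation by $L_\CC$, and so is its derivative.

It follows that the image of $T_\alpha$ in $\ft/L_\CC$ is locally constant along $\Sigma_1$. Also $T_\alpha\cap L_\CC=T_{\eta_1}\Sigma_1\otimes\CC$. Complete the coordinate basis of $T_{\eta_1}\Sigma_1$ by lifts of a fixed basis of that image, and do the same for $T_\beta$. The determinant is then block triangular, and $\Delta$ is a constant multiple of $J$. This proves (\ref{eq:rankone}).

\emph{Step 2: multiplication has degree one.}
The map $\mu$ sends $X$ to the affine space of forms taking the value $1$ at $1$, which has the same dimension. It is locally invertible at $p_0$, where its derivative is a positive definite covariance form. Choose a Zariski dense open subset of the affine space over which $\mu$ and its composite with multiplication are finite unramified coverings, and over which all pairs are transversal. Its preimage $X^\circ\subset X$ is connected.

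Suppose $z=\alpha\beta=\alpha'\beta'\in X^\circ$. Both $T_{\alpha'}$ and $T_\beta$ lie in $\ker\mu(z)$, and by Step~1 they span $\ker\mu(\alpha'\beta)$. Hence $\mu(\alpha'\beta)=\mu(z)$, and likewise $\mu(\alpha\beta')=\mu(z)$. Moreover
\[
\log|z|=\tfrac12\bigl(\log|\alpha'\beta|+\log|\alpha\beta'|\bigr).
\]
If $z$ maximizes the Euclidean norm of $\log|z|$ in its finite $\mu$-fiber, this forces $|\alpha|=|\alpha'|$.

Consider $\sum\bigl\|\log|\alpha|-\log|\alpha'|\bigr\|^2$, summed over all pairs of preimages of $z$. This real analytic function on $X^\circ$ has a zero in every $\mu$-fiber. So it vanishes on a set of positive measure, and hence identically. The ratio $\zeta=\alpha'/\alpha$ of two local branches is then holomorphic with entries of modulus one, so it is constant. We have $Z(\zeta z)=Z(\alpha'\beta)=1$ on an open subset of $X$, and therefore on $X$. Taking $z=p_0$ gives $\zeta=1$. Thus there is only one branch.
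\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The assertions on a given factorization are Lemmas~\ref{lem:triangular}--\ref{lem:rational}. They show that condition~2 implies condition~1, and condition~3 for every prior.

Assume condition~1, and put $\Sigma_C=\{\ell_C(p)+\kappa\mid p\in\cM(L)\}$. The sum of these sets contains $\Sigma$. Conversely, choose any $p^C\in\cM(L)$ for each $C$. The table
\[
p_0\prod_j q_j^{p^{c(j)}}\big/q_j^{p_0}
\]
has its logarithm in $L$. Its total is one, as we see by summing out $Y_r,\dots,Y_1$ in turn. So we have a factorization, and it is rational because the $q_j^p$ are.

Assume condition~3 for one prior, and let $\Sigma_C$ be the support of $\xi_C$. The sum of these closed sets is a dense subset of $\Sigma$. Each has a translate in $\Sigma$, so for $p\in\cM(L)$ the function $\langle p,\cdot\rangle$ attains its maximum on each of them. The sum of the maximizers maximizes it on $\Sigma$, and so equals $\log p$. Hence the $\Sigma_C$ form a factorization. By Lemma~\ref{lem:smooth} its factors are the $\xi_C$, up to the normalizing translations. By Lemma~\ref{lem:rational} it is rational.
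\end{proof}

\section{Decomposable models localizing the MLE}

\subsection{The localization graph of a log-affine model}

For $p\in\cM(L)$ let $e_0,\dots,e_d$ be a basis of $L$ that is orthonormal with respect to the weights $p$, and put $K_p=\sum_je_je_j^{\top}$. Differentiating the likelihood equations gives
\begin{equation}\label{eq:kernel}
\frac{\partial\log(n\hat p)}{\partial x}=\frac1nK_{\hat p}.
\end{equation}

\begin{definition}
The \emph{localization graph} $G_L$ has vertex set $[m]$. Distinct vertices $k,l$ are adjacent if $\xi^{\top}K_p\,\eta\ne0$ for some $p\in\cM(L)$, $\xi\perp F_{[m]\setminus\{k\}}$ and $\eta\perp F_{[m]\setminus\{l\}}$.
\end{definition}

By analyticity, one generic $p$ determines $G_L$. Zeros of this kind, for graphical models with saturated separators, were studied by Loh and Wainwright \cite{LW}.

\begin{theorem}\label{thm:graph}
For acyclic $\cC$ the following are equivalent.
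\begin{enumerate}
\item Formula (\ref{eq:local}) holds for all $x$.
\item $\log\hat p=\sum_C\psi_C(x_C)$ for some maps $\psi_C$ with values in $F_C$.
\item Every edge of $G_L$ lies in a member of $\cC$.
\end{enumerate}
\end{theorem}

Thus the ambient decomposable model of \cite{HST} is one of the chordal supergraphs of $G_L$, but need not be a minimal one. A complete graph with one edge removed is chordal. Hence a smallest decomposable model satisfying (\ref{eq:local}) exists exactly when $G_L$ is chordal, and it is then $G_L$.

In the proofs we extend each $\hat p_D$ uniformly to a distribution on $\cI$. This does not change (\ref{eq:local}), since the constants cancel.

\begin{lemma}\label{lem:tables}
Let $A\cap B=S$ and let $x$ be near $p_0$. There are positive tables $x^0,x^1$, tending to $p_0$ with $x$, such that:
\begin{enumerate}
\item $x^0$ depends only on $x_S$, has $S$-margin $x_S$, and has MLE $\hat p_S$ in $\cM(L)$;
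\item $x^1_A=x_A$ and $x^1_B=x^0_B$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\pr_Sx-n\hat p_S\in L_S^\perp=L^\perp+F_S^\perp$. Use a fixed linear splitting to write it as $w+w'$, with $w\in L^\perp$ and $w'\in F_S^\perp$. Put $x^0=n\hat p_S+w=\pr_Sx-w'$ and $x^1=x^0+\pr_A(x-x^0)$. The assertions follow, using $\pr_B\pr_A=\pr_S$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:graph}]
Clearly 1 implies 2. Assume 2, suppose that no member contains both $k$ and $l$, and take $\xi,\eta$ as in the definition. Only members containing $k$ contribute to $\langle\xi,\log\hat p\rangle$. Their margins do not change when a multiple of $\eta$ is added to $x$. Now (\ref{eq:kernel}) at $x=p$ gives 3.

Assume 3. The function $h(x)=\langle x,\log(n\hat p)\rangle-n$ has gradient $\log(n\hat p)$ and Hessian (\ref{eq:kernel}). Choose an orthonormal basis $\{\chi_\gamma\}$ of $V$ in which $\chi_\gamma$ is a product of one-variable contrasts over a set $D_\gamma$. Let $y_\gamma$ be the corresponding coordinates of $x-p_0$.

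If $k\in D_\gamma$ and $l\in D_{\gamma'}$ lie in no common member, then $\partial^2h/\partial y_\gamma\partial y_{\gamma'}=0$ identically. If this happens with $\gamma=\gamma'$, then $\chi_\gamma\perp L$, and $h$ does not depend on $y_\gamma$ at all. So for each Taylor monomial of $h$, every pair in the union of its sets $D_\gamma$ lies in a member of $\cC$. By acyclicity the whole union lies in one member. Grouping the monomials and taking gradients gives 2 near $p_0$.

It remains to deduce (\ref{eq:local}) near $p_0$ from 2 near $p_0$, since analytic continuation then gives 1. We use induction on $K$, the case $K=1$ being immediate. Put $A=C_1\cup\dots\cup C_{K-1}$, $B=C_K$ and $S=A\cap B$. Group the terms as $\log\hat p=\psi_A(x)+\psi_B(x)$.

By Lemma~\ref{lem:tables}, $\psi_A(x^0)+\psi_B(x^0)=\log\hat p_S$, so both of these terms lie in $F_A\cap F_B=F_S$. The logarithm of the MLE of $x^1$ is $\psi_A(x)+\psi_B(x^0)$, which lies in $F_A$. That MLE is therefore also the MLE for $L_A$. This and the symmetric argument give
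\[
\log\hat p_A=\psi_A(x)+\psi_B(x^0),\qquad
\log\hat p_B=\psi_A(x^0)+\psi_B(x).
\]
Hence $\hat p=\hat p_A\hat p_B/\hat p_S$. The term $\psi_B(x^0)\in F_S$ depends only on $x_S$, so it can be absorbed in an earlier member containing $S$. The induction hypothesis now applies to $L_A$.
\end{proof}

\subsection{The exact condition on dividers}

We next determine when the stronger conclusion (\ref{eq:HST}) holds. The cumulant condition below says that the divider induces a cut. The description of cuts by linear conditional cumulants goes back to \cite{BN,BK}.

\begin{theorem}\label{thm:margins}
For acyclic $\cC$, (\ref{eq:HST}) holds for all $x$ if and only if
\begin{enumerate}
\item $L=\sum_CL_C$, and
\item for every $S\in\cS$ and $f\in L$, each conditional cumulant of $f$ given $i_S$ under $p_0$ belongs to $L$ as a function of $i_S$.
\end{enumerate}
Such a model is an SSM of $\cC$.
\end{theorem}

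\begin{proof}
By Taylor expansion, condition 2 is equivalent to
\begin{equation}\label{eq:cut}
\log\sum_{i':\,i'_S=i_S}e^{\theta(i')}\in L\qquad(\theta\in L,\ S\in\cS).
\end{equation}
Assume both conditions, and write $\log p=\sum_C\theta^C$ with $\theta^C\in L_C$. Summation along the junction tree gives $p=\prod_Cp(i_C)/\prod_Sp(i_S)$. It also shows that $\log p(i_C)$ is $\theta^C$ plus a constant plus one term for each branch at $C$. That term is (\ref{eq:cut}) for the sum of the $\theta^{C'}$ on the branch. Hence $\log p(i_C)\in L_C$. So the $C$-margin of $\hat p$ lies in the model $L_C$ and satisfies its likelihood equations. This proves (\ref{eq:HST}). It also shows that $Y_k=i_{C_k}$ makes the model an SSM.

Conversely assume (\ref{eq:HST}). Write a divider as $S=A\cap B$ with $A,B\in\cC$. The margin $\hat p(i_S)$ is a function of $x_A$, and also a function of $x_B$. So it is the same for the tables $x,x^1,x^0$ of Lemma~\ref{lem:tables}, and equals the local MLE for $L_S$. This holds near $p_0$, and hence for all $x$. Taking $x=p\in\cM(L)$ gives (\ref{eq:cut}). Then (\ref{eq:HST}) gives $\Sigma\subset\sum_CL_C$, which implies condition~1.
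\end{proof}

\section{Conditional tests of sequential subspace models}

For a multinomial sample $x$ of size $n$, regard the sufficient statistic as the linear form $b=\langle x,\cdot\rangle$ on $L$. Let $b_D$ be its restriction to $L_D$.

\begin{theorem}\label{thm:exact}
For an SSM of any family $\cC$ there are functions $N_C$ such that, for every $n$, every $p\in\cM(L)$ and every linear form $b$ on $L$ with $b(1)=n$,
\[
\Pr{}_p(b)=\prod_{C\in\cC}N_C(b_C)\exp b_C\bigl(\phi_C(\log p)\bigr).
\]
If $\cC$ is split into two subfamilies with unions $A$ and $B$, then $b_A$ and $b_B$ are conditionally independent given $b_{A\cap B}$.
\end{theorem}

\begin{proof}
We change variables in a constant term, as in Lagrange inversion. We have $\Pr_p(b)=N(b)e^{b(\log p)}$, where $N(b)$ counts the sequences of $n$ cells with statistic $b$. In the coordinates of Lemma~\ref{lem:triangular}, $N(b)$ is the constant term of the finite exponential sum
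\[
R(\theta_1,\dots,\theta_d)=Z(e^\theta)^ne^{-b(\theta)}=\prod_CR_C(s_C),
\qquad R_C=e^{-b_C(\phi_C)}.
\]
Process the variables of each $R_C$ in increasing order. If the current function is a finite sum of terms $e^{ts_j}$, with coefficients depending on the later variables, replace it by the coefficient for $t=0$. Otherwise replace it by zero. The final number $N_C$ depends only on $b_C$.

We claim that after $s_1,\dots,s_j$ have been processed, the product of the current functions is the constant term of $R$ in $\theta_1,\dots,\theta_j$. If the product before step $j$ is identically zero, one factor is zero and stays zero. Otherwise the product is a finite exponential sum in $\theta_j$. By (\ref{eq:triangular}) it is also one in $s_j$, with the same constant term. Fix the variables of the other factors at a point where those factors do not vanish. We see that the factor containing $s_j$ is a finite exponential sum in $s_j$, and the claim follows. Hence $N(b)=\prod_CN_C(b_C)$.

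Finally, $L=L_A+L_B$ and $L_A\cap L_B=L_{A\cap B}$. So the forms $b$ correspond to all pairs $(b_A,b_B)$ that agree on $L_{A\cap B}$. The product formula gives the conditional independence.
\end{proof}

Put $S=A\cap B$. By (\ref{eq:local}) for the family $\{A,B\}$, the likelihood ratio for $L_B$ against $L$ equals that for $L_S$ against $L_A$. By Theorem~\ref{thm:exact} at $p_0$, its null distribution given $b_B$ equals its null distribution given $b_S$. The exact conditional test can therefore be carried out on $x_A$ alone, although the margin $x_S$ need not be fixed.

\section{Examples}

\begin{example}
Let $i\in\{-1,1\}^m$ with $m\ge3$, and let $L$ be spanned by $1$ and the products $i_ki_{k+1}$. No nonempty set is saturated, and the ambient decomposable model of \cite{HST} is the saturated model. Under $p_0$ the products are jointly independent of each single $i_l$, so all conditional cumulants are constant. Theorem~\ref{thm:margins} applies with $\cC=\{\{k,k+1\}\}$. Thus two-way margins suffice for every $m$.
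\end{example}

\begin{example}
Let $i_2\in\{0,\dots,r\}$ and $i_1,i_3\in\{0,1\}^r$, with $r\ge2$. Let $L$ be spanned by
\[
1,\qquad i_2,\qquad \sum_{k\le i_2}i_{1k},\qquad \sum_{k\le i_2}i_{3k}.
\]
Given $i_2$, the last two statistics are independent sums of $i_2$ Bernoulli variables. All conditional cumulants are therefore affine in $i_2$, and (\ref{eq:HST}) holds for $\cC=\{\{1,2\},\{2,3\}\}$. The divider carries only a linear trend, which is not the saturated model of any grouping of its levels.
\end{example}

\begin{example}
The chain rule description (\ref{eq:chain}) needs the hypothesis of rationality or independence. The classical elliptic coordinates on the sphere give the parametrization
\[
p=\Bigl(\frac{st}2,\ (1-s)(t-1),\ \frac{(2-s)(2-t)}2\Bigr),\qquad 0<s<1<t<2,
\]
of the saturated model on three cells. Indeed, $s$ and $t$ are the roots of the monic quadratic with values $2p(1),-p(2),2p(3)$ at $0,1,2$. This is a factorization. Its factors involve a square root, so they are not products of conditional probabilities. The Jacobian is proportional to $t-s$, which makes the factors dependent under every Dirichlet prior.
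\end{example}

\section{Concluding remarks}

For an acyclic family we have obtained the following chain of classes of log-affine models:
\[
\text{HSM}\ \subset\ \{\text{(\ref{eq:HST}) holds}\}\ \subset\ \text{SSM}\ \subset\ \{\text{(\ref{eq:local}) holds}\}.
\]
The last three classes are characterized by Theorems~\ref{thm:margins}, \ref{thm:main} and \ref{thm:graph}, respectively. The examples show that the first two inclusions are strict in general. In particular, saturation of dividers is not necessary for localizing estimation, exact tests or conjugate Bayesian inference.

We have not determined whether the last inclusion is an equality. By Theorem~\ref{thm:main}, this asks whether a factorization of the MLE alone forces a rational factorization of the whole likelihood. We have also not extended the construction of Markov bases in \cite{HST} to SSMs. That construction uses the fact that moves fix the margins on dividers.

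\end{document}
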